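\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\Post}{\mathbf{Post}}

\begin{document}

\title[Symbolic models: a proof by covering]{Symbolic models for incrementally forward complete control systems: a proof by covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zamani, Pola, Mazo, and Tabuada associated a symbolic model with every sampled, incrementally forward complete control system whose input set is a finite union of boxes. For suitable quantization parameters, they proved that the model approximately simulates the system and is alternatingly approximately simulated by it. We give a simpler proof of this theorem, with the same model and the same hypotheses. The successors of a symbolic state are the grid points of a box, and we apply to this box the covering property that is already needed to quantize the inputs. Both relations then follow from one step, with no accumulation of error bounds. The same proof allows a smaller transition radius, as we illustrate on an integrator.
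\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces the continuum of states of a control system by a discrete set, on which controllers can be computed by game-theoretic algorithms \cite{Tab09}. The two descriptions are tied together by approximate simulation relations \cite{GP07} or by their alternating counterparts \cite{PT09}. The constructions in \cite{PGT08,PT09} rely on incremental stability. Zamani, Pola, Mazo, and Tabuada \cite[Theorem 4.1]{ZPMT12} showed that incremental forward completeness, which allows trajectories to diverge, is enough for a one-sided relation of each kind.

The proof in \cite{ZPMT12} treats the two relations separately. Each time, it bounds the distance between the true and the nominal successor, rounds the true successor to the grid, and adds the two errors to verify that the rounded point is a symbolic successor. The shortest related argument we know, due to Pruekprasert, Eberhart, and Dubut \cite[Lemma 1]{PED20}, uses the same three steps to obtain the alternating relation for a variant of the model. Reissig, Weber, and Rungger \cite{RWR17} combine growth bounds with feedback refinement relations, for which every symbol related to the true successor must be a symbolic successor.

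Our proof is simpler in two respects: i) the two relations are read off from a single step; ii) that step picks the next symbol directly among the symbolic successors, so no errors have to be added and no transition has to be verified. The statement we prove is the one in \cite{ZPMT12}:

\emph{If a sampled control system is incrementally forward complete, its input set is a finite union of boxes, and the quantization parameters satisfy $\mu\leq\widehat\mu$ and $\eta\leq\varepsilon\leq\theta$, then its symbolic model $\varepsilon$-approximately simulates it and is alternatingly $\varepsilon$-approximately simulated by it.}

The model and the relation that we use come from \cite{ZPMT12}. So does the covering property of boxes, which is stated there without proof and used for the input set; we prove it below. That an alternating simulation needs only one related successor, rather than all of them, is emphasized by Calbert, Mattenet, Girard, and Jungers \cite{CMGJ24}; see also the constructions in \cite{CGJ24}. Our contribution is to apply the covering property to the ball that defines the transitions. The original proof is elementary, and the gain is correspondingly modest. The change of argument does have a consequence: the additive margin $\eta$ in the transition radius can be dropped, as long as the radius remains at least $\eta/2$.

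\section{Control Systems and Incremental Forward Completeness}

\subsection{Notation}
Throughout, $\Vert\cdot\Vert$ is the infinity norm and $\mathcal{B}_r(c)$ is the closed ball with center $c$ and radius $r$. A \emph{box} is a product $\prod_i[c_i,d_i]$ with $c_i<d_i$, and its \emph{sides} are the numbers $d_i-c_i$. Thus $\mathcal{B}_r(c)$ is a box with sides $2r$. For $A\subseteq\R^k$ and $h>0$ we write $[A]_h=A\cap h\Z^k$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty[$.

\begin{lemma}\label{cover}
If $A\subseteq\R^k$ is a union of boxes with all sides at least $h>0$, then every point of $A$ is within distance $h$ of a point of $[A]_h$.
\end{lemma}

\begin{proof}
Let $a$ lie in one of these boxes, $\prod_i[c_i,d_i]$. Each $a_i$ belongs to a closed subinterval of $[c_i,d_i]$ of length $h$, and this subinterval contains a multiple $p_i$ of $h$. Then $p\in[A]_h$ and $\Vert a-p\Vert\leq h$.
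\end{proof}

\subsection{Control systems}

\begin{definition}
A \emph{control system} $\Sigma=(\R^n,\U,\mathcal{U},f)$ is given by an input set $\U\subseteq\R^m$, a set $\mathcal{U}$ of piecewise continuous $\U$-valued input curves, and a continuous map $f:\R^n\times\U\to\R^n$ that is Lipschitz in the state on compact sets, uniformly in the input.
\end{definition}

We write $\xi_{x\upsilon}$ for the unique solution of $\dot\xi=f(\xi,\upsilon)$ with $\xi(0)=x$. The system is \emph{forward complete} if no solution escapes in finite forward time.

\subsection{Incremental forward completeness}

\begin{definition}[\cite{ZPMT12}]
A forward complete control system is \emph{incrementally forward complete} ($\delta$-FC) if there are continuous functions $\beta,\gamma:[0,\infty[^2\to[0,\infty[$, with $\beta(\cdot,s),\gamma(\cdot,s)\in\mathcal{K}_\infty$ for each $s>0$, such that
\begin{equation}\label{FC}
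\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon'}(t)\Vert\leq\beta(\Vert x-x'\Vert,t)+\gamma(\Vert\upsilon-\upsilon'\Vert_\infty,t)
\end{equation}
for all $x,x'\in\R^n$, all $\tau>0$, all $\upsilon,\upsilon'\in\mathcal{U}$ defined on $[0,\tau[$, and all $t\in[0,\tau]$.
\end{definition}

\section{Symbolic Models and Approximate Equivalence Notions}

\subsection{Systems}

\begin{definition}[\cite{Tab09}]
A \emph{system} $S=(X,U,\longrightarrow,Y,H)$ has a state set $X$, an input set $U$, a transition relation ${\longrightarrow}\subseteq X\times U\times X$, and an output map $H:X\to Y$.
\end{definition}

The set of \emph{$u$-successors} of $x$ is $\Post_u(x)=\{x'\mid x\xrightarrow{u}x'\}$, and $U(x)$ is the set of inputs $u$ with $\Post_u(x)\neq\varnothing$.

\subsection{System relations}
Let $S_a$ and $S_b$ be systems whose outputs lie in the same metric space $(Y,\mathbf{d})$, and let $\varepsilon>0$.

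\begin{definition}[\cite{GP07,ZPMT12}]\label{S}
We write $S_a\preceq_{\mathcal{S}}^\varepsilon S_b$, and say that $S_b$ \emph{$\varepsilon$-approximately simulates} $S_a$, if some relation $R\subseteq X_a\times X_b$ has these properties:
\begin{itemize}
\item[(i)] each $x_a\in X_a$ is related to some $x_b\in X_b$;
\item[(ii)] $\mathbf{d}(H_a(x_a),H_b(x_b))\leq\varepsilon$ whenever $(x_a,x_b)\in R$;
\item[(iii)] if $(x_a,x_b)\in R$ and $x_a\xrightarrow{u_a}x_a'$, then there is a transition $x_b\xrightarrow{u_b}x_b'$ with $(x_a',x_b')\in R$.
\end{itemize}
\end{definition}

\begin{definition}[\cite{PT09,ZPMT12}]\label{AS}
We write $S_a\preceq_{\mathcal{AS}}^\varepsilon S_b$, and say that $S_b$ \emph{alternatingly $\varepsilon$-approximately simulates} $S_a$, if some relation $R\subseteq X_a\times X_b$ satisfies (i), (ii), and:
\begin{itemize}
\item[(iii$'$)] if $(x_a,x_b)\in R$ and $u_a\in U_a(x_a)$, then there is $u_b\in U_b(x_b)$ such that each $x_b'\in\Post_{u_b}(x_b)$ admits some $x_a'\in\Post_{u_a}(x_a)$ with $(x_a',x_b')\in R$.
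\end{itemize}
\end{definition}

\section{Symbolic Models for $\delta$-FC Control Systems}

The setting is that of \cite[Section 4]{ZPMT12}. The input set $\U$ is a finite union of boxes, and $\widehat\mu$ is the smallest side of these boxes. For a sampling time $\tau>0$, the set $\mathcal{U}_\tau$ consists of the constant curves $[0,\tau[\,\to\U$, which we identify with their values.

Let $\Sigma=(\R^n,\U,\mathcal{U}_\tau,f)$ be $\delta$-FC. Its time discretization $S_\tau(\Sigma)$ has state set $\R^n$ and input set $\U$. In this system, each state $x$ has exactly one $v$-successor for each $v\in\U$, namely $\xi_{xv}(\tau)$.

Given positive parameters $\q=(\tau,\eta,\mu,\theta)$, put
\begin{equation}\label{rho}
\rho=\beta(\theta,\tau)+\gamma(\mu,\tau)+\eta,\qquad B(p,u)=\mathcal{B}_\rho\bigl(\xi_{pu}(\tau)\bigr).
\end{equation}
The symbolic model $S_\q(\Sigma)$ has state set $[\R^n]_\eta$, input set $[\U]_\mu$, and a transition $p\xrightarrow{u}p'$ exactly when $\Vert\xi_{pu}(\tau)-p'\Vert\leq\rho$. In other words,
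\begin{equation}\label{post}
\Post_u(p)=[B(p,u)]_\eta .
\end{equation}
In both systems the output is the state itself, viewed in $(\R^n,\Vert\cdot\Vert)$.

\begin{theorem}[{\cite[Theorem 4.1]{ZPMT12}}]\label{main}
Let $\Sigma=(\R^n,\U,\mathcal{U}_\tau,f)$ be $\delta$-FC, with $\U$ as above. If $\varepsilon>0$ and $\q=(\tau,\eta,\mu,\theta)$ satisfy $\mu\leq\widehat\mu$ and $\eta\leq\varepsilon\leq\theta$, then
\[
S_\q(\Sigma)\preceq_{\mathcal{AS}}^\varepsilon S_\tau(\Sigma)\preceq_{\mathcal{S}}^\varepsilon S_\q(\Sigma).
\]
\end{theorem}

\begin{proof}
Let $R$ relate $x\in\R^n$ to $p\in[\R^n]_\eta$ when $\Vert x-p\Vert\leq\varepsilon$. Then $R$ and $R^{-1}$ satisfy (ii). They also satisfy (i): each $x$ is related to some $p$ by Lemma~\ref{cover} and $\eta\leq\varepsilon$, and each $p$ is related to itself.

Take $(x,p)\in R$, and inputs $v\in\U$, $u\in[\U]_\mu$ with $\Vert v-u\Vert\leq\mu$. By \eqref{FC} and $\varepsilon\leq\theta$, the point $x'=\xi_{xv}(\tau)$ lies in $B(p,u)$. This is a box with sides $2\rho\geq\eta$, so by Lemma~\ref{cover} and \eqref{post}, $x'$ is within $\eta\leq\varepsilon$ of some $p'\in\Post_u(p)$. Thus
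\begin{equation}\label{step}
\text{the only $v$-successor of $x$ is related to a $u$-successor of $p$.}
\end{equation}

Given $v$, Lemma~\ref{cover} and $\mu\leq\widehat\mu$ supply such a $u$, and \eqref{step} is condition (iii) for $R$. Given $u$, take $v=u$, and \eqref{step} is condition (iii$'$) for $R^{-1}$.
\end{proof}

\begin{corollary}\label{small}
Under the hypotheses of Theorem~\ref{main}, its conclusion still holds when the radius in \eqref{rho} is replaced by any
\[
\rho\geq\max\{\beta(\theta,\tau)+\gamma(\mu,\tau),\ \eta/2\}.
\]
\end{corollary}

\begin{proof}
The radius enters the proof only through $x'\in B(p,u)$ and $2\rho\geq\eta$.
\end{proof}

\begin{remark}
The finite model of \cite{ZPMT12} is covered by the same step. For a finite union of boxes $D\subseteq\R^n$, the system $S_{\q D}(\Sigma)$ has state set $[D]_\eta$, and it retains the $u$-transitions out of $p$ exactly when $\Post_u(p)\subseteq[D]_\eta$. An input that remains available keeps all its successors, so \eqref{step} still holds for it. Under the hypotheses of Theorem~\ref{main}, the restriction of $R^{-1}$ to $[D]_\eta\times\R^n$ therefore gives $S_{\q D}(\Sigma)\preceq_{\mathcal{AS}}^\varepsilon S_\tau(\Sigma)$.
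\end{remark}

\section{Example}

An integrator shows how the covering step differs from rounding. Let $\dot\xi=\upsilon$ with $\U=[0,1]$. This system is $\delta$-FC with $\beta(r,t)=r$ and $\gamma(r,t)=tr$. Choose $\tau=\eta=\varepsilon=\theta=1$ and $\mu=1/5$, and consider the symbolic state $p=0$ with input $u=3/5$.

The radius \eqref{rho} is $11/5$, which gives $\Post_u(p)=\{-1,0,1,2\}$. Corollary~\ref{small} permits the radius $6/5$, which gives $B(p,u)=[-3/5,9/5]$ and $\Post_u(p)=\{0,1\}$.

The state $x=1$ is related to $p$ and moves to $x'=8/5$ under $u$. The grid point nearest to $x'$ is $2$, which is not a successor in the smaller model, so rounding fails there. In particular, $R$ is not a feedback refinement relation \cite{RWR17} for that model. Lemma~\ref{cover} instead yields the successor $p'=1$, at distance $3/5\leq\varepsilon$ from $x'$.

\section{Discussion}

The theorem of \cite{ZPMT12} follows from two facts: incremental forward completeness places the true successor in a box, and a box with sides at least $\eta$ is covered by the $\eta$-balls around its own grid points. The second fact also quantizes the states and the inputs, so the proof needs no other tool. The smaller radius of Corollary~\ref{small} has a price: a controller refined through $R$ has to select the next symbolic state among the successors of the current one, instead of rounding the measured state. We do not claim that this radius is the smallest possible.

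\end{document}
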